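\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\dist}{\operatorname{dist}}

\title{No causal approximation of an actuated system with backlash converges for all smooth controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mechanical system with impacts may have many motions for one control, and it has been proposed to select among them by taking limits of approximating systems. We show that no causal approximation makes such a selection for all smooth controls. We consider one unilateral constraint, any restitution coefficient in $[0,1]$, and a short time interval. The motion starts in contact, with zero normal velocity, at a state where the control can reverse the normal force. An approximation is any measurable, non-anticipating procedure whose output approaches the set of solutions. We construct a random $C^\infty$ control such that, for each deterministic approximation, almost surely every one of the uncountably many solutions is a limit point. Nevertheless, jointly with the control, all approximations converge in law to the same limit. We also show that every approximation, even a random one, fails to converge in law for some fixed smooth control. In particular, there is no Borel non-anticipating solution operator.
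\end{abstract}

\section{Introduction}

A system with backlash moves freely until one of its parts meets a stop. In suitable coordinates its equations are, informally,
$$
\dot x=f(x,y,\dot y,u),\qquad \ddot y=g(x,y,\dot y,u)-N,\qquad y\le 0,
$$
where $N\ge0$ is the reaction of the stop. At a shock the velocity $\dot y$ is multiplied by $-e$, where $e\in[0,1]$. The inelastic case $e=0$ is the usual model of backlash. The notion of solution is due to Moreau \cite{Mor}, Schatzman \cite{Sch} and Monteiro Marques \cite{MM}, and we follow \cite{PFS} in speaking of \emph{MSMM solutions}. For mechanical systems with analytic data the solution is unique \cite{Bal}. For $C^\infty$ data it need not be \cite{Bre,Sch,Bal}. Accordingly, the general convergence theorems for penalization \cite{PS93} and for time stepping \cite{MM,PS02} hold along a subsequence which depends on the data.

In their study of time-optimal control, de Pinho, Ferreira and Smirnov \cite{PFS} turn an approximation into a definition. They replace $N$ by $\gamma y_+\dot y_+$ and call the limits obtained as $\gamma\to\infty$ \emph{backlash solutions}. They observe that, for a given control and a suitably chosen sequence $\gamma_j$, only one MSMM solution survives. This raises a question which precedes any optimization. Does this approximation, or some better one, tell us which motion a control produces?

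We answer the question for all causal approximations at once. We assume that the motion starts in contact, with zero normal velocity, and that the control can reverse the normal force there. On a short time interval we construct a compact family of $C^\infty$ controls and a probability measure on it. Neither depends on the approximation. They have three properties.
\begin{itemize}
\item For each deterministic approximation and almost every control, \emph{every} MSMM solution is a limit point, and there are uncountably many solutions. Thus nothing is excluded (Theorem \ref{T1}).
\item The joint law of the control and the approximate motion does converge. Its limit is the same for all approximations, and in the limit the motion is not a function of the control (Theorem \ref{T1}).
\item Noise does not repair the selection. Each random approximation fails to converge in law for a residual set of controls in the family (Theorem \ref{T2}).
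\end{itemize}
Hence the dependence of the subsequence on the data cannot be removed by any contact law or causal numerical method. Non-uniqueness alone does not imply this, since it leaves room for a selection rule, as vanishing viscosity provides for scalar conservation laws. Our controls are special, and we make no claim about typical smooth controls.

The closest earlier results concern equations with rough coefficients. Smoothing and vanishing diffusion may fail to select a solution of the transport equation \cite{CCS20,DG,CCS23}; a class of zero-noise limits is treated in \cite{GGS}. Random limits which are insensitive to the regularization, a phenomenon called spontaneous stochasticity, were obtained by Drivas, Mailybaev and Raibekas \cite{DMR} for singular differential equations. Mailybaev and Raibekas \cite{MR} proved both non-convergence of truncations and spontaneous stochasticity for a multiscale lattice model. In these works the regularizations belong to a specified class, and the universal limits in \cite{DMR,MR} require perturbations with a density. For impacts, Bertoin \cite{Ber} proved uniqueness in law when $e=0$ and the force is white noise.

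The idea of placing infinitely many expanding steps in a finite time is present in \cite{DMR,MR}. The probabilistic argument which lets us ignore the form of the approximation comes from Tsirelson's equation \cite{Tsi}, in the discrete version studied by Yor \cite{Yor}. Our main task is to realize such an equation by impacts under a smooth force, and to prove that it describes \emph{all} solutions, with no loss of information.

\vspace{5mm}

We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. The one-sided limits of a function $w$ are $w(t\pm0)$. Convergence of probability measures means weak convergence. A set is residual if its complement is meagre. In Section \ref{S5}, the letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

\section{Definition of solution}

Let $0<T\le1$ and $e\in[0,1]$. We study the Cauchy problem
\begin{eqnarray}
&&\dot x=f(x,y,w,u),\quad \dot y=w,\quad dw=g(x,y,w,u)\,dt-d\nu,\label{s1}\\
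&&y\le0,\quad d\nu\ge0,\quad y\,d\nu=0,\label{s2}\\
&&y(t)=0,\ 0<t<T\ \Longrightarrow\ w(t+0)=-e\,w(t-0),\label{s3}\\
&&x(0)=x_0,\quad y(0)=0,\quad w(0)=0.\label{s4}
\end{eqnarray}
The vector $x\in\mathbb R^p$ collects the tangential positions and velocities, so the canonical form of \cite{PFS} is included. The control takes values in a compact set $U\subset\mathbb R^\ell$. The functions $f$ and $g$ are $C^\infty$ and satisfy
$$
|f|+|g|\le M(1+|x|+|y|+|w|),\qquad u\in U.
$$

\begin{definition}
A \emph{solution} is an absolutely continuous path $z=(x,y)$ satisfying \eqref{s1}--\eqref{s4} with a function $w$ of bounded variation and a finite measure $\nu$ on $(0,T)$. We take $w$ right-continuous on $[0,T)$ and left-continuous at $T$. The set of solutions is denoted by $S(u)$. It is a subset of $\mathcal X=C([0,T],\mathbb R^{p+1})$.
\end{definition}

The impact law is conveniently expressed through $E(w)=w_-+e\,w_+$.

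\begin{lemma}\label{L1}
Let $\dot y=w$ and $dw=a\,dt-d\nu$ with $a\in L_\infty$, and let \eqref{s2} hold. Then \eqref{s3} holds if and only if $E(w)$ is continuous. In that case $E(w)$ is Lipschitz with constant $\|a\|_\infty$, and
\begin{equation}\label{energy}
|w(t)|\le|w(s)|+\int_s^t|a|,\qquad s\le t.
\end{equation}
\end{lemma}

\begin{proof}
The function $w$ is continuous where $y<0$. At an interior zero of $y$ we have $w(t-0)\ge0\ge w(t+0)$, so the one-sided limits of $E(w)$ are $e\,w(t-0)$ and $-w(t+0)$. This proves the equivalence.

Assume \eqref{s3}. At a non-isolated zero of $y$, one of the limits $w(t\pm0)$ vanishes, hence $E(w)=0$. Thus, on each component of $\{E(w)>0\}$, the zeros of $y$ are isolated and $E(w)$ is Lipschitz with constant $\|a\|_\infty$. By continuity the same holds on $[0,T]$.

Finally, $w(t-0)+w(t+0)=(1-e)w(t-0)\ge0$ at the zeros of $y$. Therefore
$$
d(w^2)=\big(w(t-0)+w(t+0)\big)\,dw\le2wa\,dt,
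$$
which implies \eqref{energy}.
\end{proof}

By \eqref{energy} and the Gronwall inequality, $(x,y,w)$ stays in a compact set independent of $u$ and $T$.

\begin{lemma}\label{L2}
Let $(x_j,y_j,w_j)$ be uniformly bounded and satisfy \eqref{s4}. Suppose that they satisfy \eqref{s1} with measures $\nu_j\ge0$ concentrated on $\{y_j\ge0\}$, and with errors added to $f$ and $g$ which tend to zero in $L_1$. Suppose also that $\max y_j\to0$ and that the functions $E(w_j)$ are uniformly Lipschitz. Then, along a subsequence, $(x_j,y_j)$ converges uniformly to an element of $S(u)$, and $w_j(t)\to w(t)$ whenever $y(t)<0$.
\end{lemma}

\begin{proof}
The equation for $w_j$ bounds the masses of $\nu_j$, and hence the variations of $w_j$. By the theorems of Helly and Arzel\`a--Ascoli we may assume that $(x_j,y_j)$ converges uniformly, $w_j$ pointwise and $\nu_j$ weakly*. Dominated convergence gives \eqref{s1} on $(0,T)$, and clearly $y\le0$. Near a point where $y<0$, the measures $\nu_j$ vanish for large $j$. Hence $y\,d\nu=0$, and $w_j\to w$ uniformly near that point. The function $E(w)$ is Lipschitz, so Lemma \ref{L1} gives \eqref{s3}. Finally, $E(w(0))=0$ and $w(0)\le0$, so $w(0)=0$.
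\end{proof}

\section{Approximating schemes}

Let $\mathcal U$ be the set of $C^\infty$ controls $[0,T]\to U$, with the $C^\infty$ topology. To allow for noise, we describe an approximation by the law of its output.

\begin{definition}\label{D2}
A \emph{scheme} is a sequence of Borel maps $u\mapsto K_j(u)$ from $\mathcal U$ to the probability measures on $\mathcal X$, with two properties.

\emph{Causality.} There are numbers $h_j\ge0$, $h_j\to0$, such that for each $t$ the law of $z|_{[0,t]}$ under $K_j(u)$ depends only on the values of $u$ up to time $t+h_j$.

\emph{Consistency.} For all $u\in\mathcal U$ and $\delta>0$,
$$
K_j(u)\{z:\dist(z,S(u))>\delta\}\to0 .
$$
The scheme is \emph{deterministic} if each $K_j(u)$ is the unit mass at a path $z_j(u)$.
\end{definition}

The number $h_j$ allows for a time step or a mollification. We require no rate of convergence, no uniformity in $u$ and no continuity in $u$. Here are two deterministic schemes.

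\emph{Penalization.} Let $e=0$ and $\gamma_j\to\infty$. As in \cite{PFS}, solve
\begin{equation}\label{pen}
\dot x=f(x,y,w,u),\qquad\dot y=w,\qquad\dot w=g(x,y,w,u)-\gamma_jy_+w_+
\end{equation}
with the data \eqref{s4}. The last term does not increase $|w|$, so the solutions are uniformly bounded. It vanishes when $w\le0$, so $E(w)=w_-$ is uniformly Lipschitz. Moreover, $\gamma_jy_+^2/2\le\int_0^T\gamma_jy_+w_+\,dt$, and this integral is bounded. Lemma \ref{L2} gives consistency.

\emph{Time stepping.} Let $e\in[0,1]$ and divide $[0,T]$ into $j$ equal steps. On each step, freeze $f$ and $g$ at their initial values and use the explicit motion of a ball under a constant force. This motion consists of parabolic arcs, possibly followed by rest. Lemma \ref{L1} and the Gronwall inequality give uniform bounds for the motions and for the Lipschitz constants of $E(w_j)$. The variations of $w_j$ are bounded, so the errors caused by freezing tend to zero in $L_1$. Lemma \ref{L2} applies again.

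In particular, schemes exist for every $e$, and $S(u)\ne\emptyset$ for every $u\in\mathcal U$.

\subsection*{Comparison with backlash solutions}

Fix a sequence $\gamma_j$ and prescribe the control, which in the notation of \cite{PFS} means $U(t)=\{u(t)\}$. The backlash solutions are then the limit points of the scheme \eqref{pen}. We use the term in this sense.

\section{Main assumption}

From now on we assume the following.

\medskip\noindent
\textbf{(H)} There is an interior point $u_0$ of $U$ such that $g(x_0,0,0,u_0)=0$ and $\nabla_ug(x_0,0,0,u_0)\ne0$.
\medskip

If $g$ is affine in $u$ and $U$ is convex with nonempty interior, (H) says that $g(x_0,0,0,\cdot)$ takes both signs on $U$. Some condition of this kind is needed. For instance, if $g(x_0,0,0,\cdot)<0$ on $U$, the body simply leaves the stop. Both examples of \cite{PFS} satisfy (H).

\begin{example}\label{E1}
For the point mass $\ddot y=u-N$, $y\le0$, $|u|\le1$, take $u_0=0$.
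\end{example}

\begin{example}\label{E2}
A piston inside a cylinder attached to a spring obeys
$$
m_c\ddot X=\alpha(\dot Y-\dot X)-kX-\beta\dot X+N,\qquad
\ddot Y=\alpha(\dot X-\dot Y)+u-N,
$$
with $Y\le X$ and $|u|\le1$. Put $y=Y-X$ and $x=(m_cX+Y,\ m_c\dot X+\dot Y)$. At $y=w=0$ we have $g=u+(kX+\beta\dot X)/m_c$. So (H) holds whenever $|kX+\beta\dot X|<m_c$ initially.
\end{example}

Assumption (H) lets us prescribe the normal force up to a small error. By the implicit function theorem there is a smooth $U$-valued function $\kappa$, defined near $(x_0,0)$, with $g(x,0,0,\kappa(x,a))=a$. Let $G$ be smooth, and let $T$ and $\|G\|_\infty$ be smaller than a constant depending on the system. Define $u\in\mathcal U$ by
\begin{equation}\label{ctrl}
u(t)=\kappa(\bar x(t),G(t)),\qquad
\dot{\bar x}=f(\bar x,0,0,\kappa(\bar x,G)),\qquad \bar x(0)=x_0 .
\end{equation}
This is an open-loop control, and $u|_{[0,t]}$ depends only on $G|_{[0,t]}$. For $z\in S(u)$ put $r=g(x,y,w,u)-G$. Let $\tilde z$ be another element of $S(u)$. The Gronwall inequality, applied to $x-\bar x$ and to $x-\tilde x$, gives
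\begin{equation}\label{r}
|r(t)|\le L\sup_{[0,t]}|w|,\qquad
\int_0^t|r-\tilde r|\le L\int_0^t|w-\tilde w| ,
\end{equation}
where $L$ depends only on the system.

\section{Construction of the controls}\label{S5}

A ball pushed against a fixed stop is equivalent to a free ball above a moving floor. Think of a fan of free balls with heights $vs$ at time $s$. We shall move the floor so that it misses the balls with $v>b$ and strikes those with $v<b$ once. Relative to the final velocity of the floor, the outgoing speed will be close to
$$
(v-b)_++\lambda(b-v)_+ .
$$
For $\lambda=1$ this folds the fan. For large $\lambda$ it amplifies the fan. Folds produce expansion, while amplification allows the earlier forces to be very small.

\subsection{One block}

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[0,\infty)$. Let $b\in[0,3/2]$ and $\lambda\ge1$, and let $\epsilon>0$ be smaller than a suitable absolute constant. Put
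$$
R=\epsilon^{-2},\qquad \mu=\frac{\lambda+1}{1+e},\qquad
B_0(s)=bs\big(1-(2/s)^\mu\big)-\epsilon^3s^2 .
$$
Then $\max\{1,\lambda/2\}\le\mu\le2\lambda$, and
$$
B_0'=b+b(\mu-1)(2/s)^\mu-2\epsilon^3s,\qquad
B_0''=-\frac{b\mu(\mu-1)}{s}(2/s)^\mu-2\epsilon^3 .
$$
The height of the floor is the smooth function $B$ on $[1,R]$ determined by
$$
B(s)=\chi(\mu(s-2))B_0(s)\ \ (s\le R/2),\qquad
B''(s)=\chi(1-2s/R)B_0''(s)\ \ (s\ge R/2).
$$
Thus $B=0$ on $[1,2-1/(2\mu)]$, $B\le0$ on $[1,2]$, $B=B_0$ on $[2,R/2]$, and $B''=0$ near $R$. Since $(2/s)^\mu\le4/3$ for $s\ge2-1/(2\mu)$, direct computation gives
\begin{eqnarray}
&&|B^{(i)}|\le C_i\lambda^i\quad(i\ge2),\qquad \int_1^R|B''|\le C_*\lambda,\label{B1}\\
&&|B''(s)|\le \frac{C\lambda^2}{s},\qquad\int_2^Rs|B''|\,ds\le3\mu+\epsilon R,\qquad B'(R)=b+O(\epsilon).\label{B2}
\end{eqnarray}
For the last relation, note that $B'(R)$ lies between $B_0'(R)$ and $B_0'(R/2)$. The constant $C_*$ is absolute. Set $V=24C_*$.

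A \emph{block motion} is a Lipschitz function $q\ge0$ on $[1,R]$, with $q'$ of bounded variation, such that on $(1,R)$
$$
dq'=(\rho-B'')\,ds+d\nu,\qquad d\nu\ge0,\qquad q\,d\nu=0,
$$
and $q'(s+0)=-e\,q'(s-0)$ at the zeros of $q$. Writing $v=q'(1+0)$, we also require
$$
|\rho|\le\epsilon^4,\qquad q(1)\le V,\qquad |v|\le V.
$$
The motion is \emph{regular} if, in addition,
$$
q(1)>0,\qquad v\ge\|\rho\|_\infty,\qquad |q(1)-v|\le\epsilon .
$$
We write $q'(R)$ for $q'(R-0)$, and we put $J=\nu((2,R))$.

\begin{lemma}\label{L3}
{\rm(a)} A block motion is strictly convex on $[2,R/2]$, has at most one zero there, and has none in $[R/2,R]$. Moreover, $|q'|\le C\lambda$,
$$
q'\ge\epsilon/8\ \text{ on }[R/2,R],\qquad
\frac1R\int_1^R|q'(s)-q'(R)|\,ds\le C\lambda\epsilon .
$$
{\rm(b)} A regular block motion has no zero in $[1,2]$, and
\begin{eqnarray}
&&J=(\lambda+1)(b-v)_++O(\lambda\epsilon),\qquad J=0\ \text{ if }v>b+C\epsilon,\label{J}\\
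&&q'(R)=(v-b)_++\lambda(b-v)_++O(\lambda\epsilon).\label{out}
\end{eqnarray}
\end{lemma}

\begin{proof}
(a) By \eqref{energy} and \eqref{B1}, we have $|q'|\le C\lambda$ everywhere and $|q'|\le V+1$ on $[1,2-1/(2\mu)]$. Hence $q(2)\le C$. On $[2,R/2]$ we have $dq'\ge\epsilon^3ds$. So $q$ is strictly convex there and, being nonnegative, has at most one zero $\tau$. Convexity gives
$$
q'(R/4)\ge-\frac{q(2)}{R/4-2}\ge-C\epsilon^2 .
$$
For $s\ge R/2$, the one-sided limits of $q'$ are therefore at least
$$
-C\epsilon^2+\epsilon^3R/4-\epsilon^4R\ge\epsilon/8 .
$$
This excludes zeros in $[R/2,R]$. If $J>0$, then $J=(1+e)|q'(\tau-0)|$, and convexity gives $J(\tau-2)\le2q(2)$. By Fubini's theorem and \eqref{B2},
$$
\int_1^R|q'(s)-q'(R)|\,ds\le C\lambda+\int_2^Rs(|B''|+\epsilon^4)\,ds+2q(2)\le C\lambda\epsilon R .
$$

(b) Put $H=q+B$, so that $dH'=\rho\,ds+d\nu$. On $[1,2]$ we have $H'\ge v-\|\rho\|_\infty\ge0$. Hence $H>0\ge B$, and $q$ has no zero there. Up to the first zero of $q$,
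$$
H'(s)=v+O(\epsilon),\qquad H(s)/s=v+O(\epsilon).
$$
Suppose that $q(\tau)=0$. Then $H(\tau)=B_0(\tau)$, which gives
$$
b(2/\tau)^\mu=b-v+O(\epsilon).
$$
In particular, $v\le b+C\epsilon$. Substituting into the formula for $B_0'$, we obtain
$$
J=(1+e)\big(B_0'(\tau)-H'(\tau-0)\big)=(1+e)\mu(b-v)+O(\lambda\epsilon).
$$
If $q$ has no zero, then $J=0$, and $H(R/2)>B_0(R/2)$ gives $v\ge b-C\epsilon$. This proves \eqref{J} in both cases. Finally, $q'(R)=H'(R)-B'(R)=v+J-b+O(\epsilon)$, which gives \eqref{out}.
\end{proof}

We also need to compare two motions. The dependence on the data is H\"older in general, and Lipschitz away from the grazing speed $b$.

\begin{lemma}\label{L4}
Let $q,\tilde q$ be regular motions of the same block. Suppose that $|q(1)-\tilde q(1)|+|v-\tilde v|\le D$ and
$$
\int_1^s|\rho-\tilde\rho|\le D+\frac1{2R}\int_1^s|q'-\tilde q'|,\qquad 1\le s\le R.
$$
Put $W=R^{-1}\int_1^R|q'-\tilde q'|$. Then
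$$
|q'(R)-\tilde q'(R)|+W\le C\lambda(D+\sqrt D).
$$
If $|v-b|\ge\delta$ and $|\tilde v-b|\ge\delta$, where $\sqrt\epsilon\le\delta\le1$, then the right-hand side may be replaced by $C\lambda D/\delta$.
\end{lemma}

\begin{proof}
Before the first zero of either motion, the supremum $m$ of $|q'-\tilde q'|$ satisfies $m\le2D+m/2$, so $m\le4D$. This settles the case without zeros. Otherwise, by symmetry, let $q(\tau)=0$ and let $\tilde q$ have no earlier zero. Then $\tilde q(\tau)\le4D\tau$.

Let $\sigma$ be the minimum point of $\tilde q$ on $[\tau,R/2]$. By Lemma \ref{L3}, $\sigma<R/2$. If $\tilde q$ has a zero, this zero is $\sigma$. If not, $\tilde q'(\sigma)\ge0$. In both cases $(\tilde q'(\sigma-0))_-=\tilde J/(1+e)$.

Put $\zeta=(\tilde q'(\tau-0))_-$. Then $|\zeta-J/(1+e)|\le4D$. On $(\tau,\sigma)$ we have $\tilde q'\le0$ and $0<\tilde q''\le C\lambda^2/\tau$, by \eqref{B2}. Hence
$$
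0\le\zeta^2-\frac{\tilde J^2}{(1+e)^2}=2\int_\tau^\sigma\tilde q''|\tilde q'|\,ds
\le\frac{C\lambda^2}{\tau}\,\tilde q(\tau)\le C\lambda^2D .
$$
Since $\zeta,J\le C\lambda$, it follows that
\begin{equation}\label{JJ}
|J^2-\tilde J^2|\le C\lambda^2D .
\end{equation}
By convexity, $\tilde J(\sigma-\tau)\le2\tilde q(\tau)\le4DR$. Now use the identity
$$
q'(s)-\tilde q'(s)=v-\tilde v+\int_1^s(\rho-\tilde\rho)+(J-\tilde J)\mathbf 1_{s\ge\tau}+\tilde J\,\mathbf 1_{\tau\le s<\sigma}.
$$
It gives $W\le6D+W/2+|J-\tilde J|$, and then
$$
|q'(R)-\tilde q'(R)|+W\le C(D+|J-\tilde J|).
$$
By \eqref{JJ}, $|J-\tilde J|\le C\lambda\sqrt D$. Under the additional hypothesis, \eqref{J} shows that either $J=\tilde J=0$ or $J+\tilde J\ge\lambda\delta/2$. Then \eqref{JJ} gives $|J-\tilde J|\le C\lambda D/\delta$.
\end{proof}

\subsection{The cascade of blocks}

Let $I=[0,3/2]$ and $\Omega=I^{\{0,1,2,\ldots\}}$, with the product topology. Let $P$ be the probability on $\Omega$ under which the coordinates $\omega_n$ are independent and uniform on $[0,1]$. The values above $1$ are needed only in Section \ref{S7}. We write $\omega^n=(\omega_n,\omega_{n+1},\ldots)$.

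We choose first a large integer $k_0$, then a small $T$, and then a small $A\in(0,1]$. For $k\ge0$ put
$$
\epsilon_k=2^{-(k+k_0)^2},\qquad R_k=\epsilon_k^{-2},\qquad t_0=T,\qquad t_{k+1}=t_k/R_k .
$$
Block $k$ occupies $[t_{k+1},t_k]$, so the blocks are numbered backwards in time. Its parameters, and the velocity scales $A_k$, are given by $A_0=A$ and
$$
\begin{array}{c|c|c|c}
k&b_k&\lambda_k&A_k/A_{k+1}\\ \hline
3n+2&\omega_n&1&1\\
3n+1&1/2&1&1\\
3n&1/2&2^{(k+k_0)^{5/2}}&\lambda_k/2
\end{array}
$$
These three blocks form \emph{level} $n$. Let $B_k$ be the floor with parameters $\epsilon_k,b_k,\lambda_k$. Set $G_\omega(0)=0$ and
$$
G_\omega(t)=\frac{A_{k+1}}{t_{k+1}}\,B_k''(t/t_{k+1}),\qquad t_{k+1}\le t\le t_k .
$$
By \eqref{B1}, on block $k$ we have $|G_\omega^{(i)}|\le C_{i+2}A_{k+1}\lambda_k^{i+2}t_{k+1}^{-i-1}$. As $k\to\infty$,
\begin{equation}\label{orders}
\log(1/A_k)\asymp k^{7/2},\qquad \log(T/t_k)\asymp k^3,\qquad \log(\lambda_k/\epsilon_k)\lesssim k^{5/2}.
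\end{equation}
So all derivatives of $G_\omega$ tend to zero as $t\downarrow0$, uniformly in $\omega$. Hence $\omega\mapsto G_\omega$ is a continuous map into $C^\infty([0,T])$.

Since $G_\omega$ is proportional to $A$, for small $A$ formula \eqref{ctrl} defines controls $u_\omega\in\mathcal U$. They depend continuously on $\omega$, and
\begin{equation}\label{past}
u_\omega|_{[0,t_{3n}]}\ \text{ depends only on }\omega^n .
\end{equation}
We take $T$ so small that $LT\le1/2$ and
\begin{equation}\label{small}
LV\lambda_kt_{k+1}\le\min\Big\{\epsilon_k^4,\ \frac{\epsilon_{k+1}}{8\lambda_{k+1}}\Big\},\qquad k\ge0 .
\end{equation}
This is possible by \eqref{orders}.

By Lemmas \ref{L1} and \ref{L2}, the set
$$
\Sigma=\{(\omega,z):z\in S(u_\omega)\}\subset\Omega\times\mathcal X
$$
is compact. On $\Sigma$ define the normalized speeds $v_k=-w(t_k)/A_k$. For $a\in I$ put
$$
F_a(v)=\big(1-\big|\,2|v-a|-1\big|\big)_+ .
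$$
This function maps $\mathbb R$ into $[0,1]$ and has Lipschitz constant $2$.

\begin{proposition}\label{P1}
On $\Sigma$ we have $y(t_k)<0$ and $v_k>0$ for all $k$. There are continuous functions $\xi_n:\Sigma\to[0,1]$ such that
\begin{equation}\label{code}
\xi_n=F_{\omega_n}(\xi_{n+1}),\qquad|\xi_n-v_{3n}|\le C\epsilon_{3n},\qquad n\ge0 .
\end{equation}
For each $t\in(0,T]$, $\xi_n$ is a Borel function of $\omega^n$ and $z|_{[0,t]}$.
\end{proposition}

\begin{proof}
The sequence $A_i$ is nonincreasing, with $\lambda_iA_{i+1}\le2A_i$ and $A_{i+3}\le A_i/2$. So \eqref{B1} gives $\int_0^{t_k}|G_\omega|\le12C_*A_k$. From \eqref{energy}, \eqref{r} and $LT\le1/2$ we obtain
\begin{equation}\label{apriori}
\sup_{[0,t_k]}|w|\le VA_k .
\end{equation}
For $s\in[1,R_k]$ put
$$
q_k(s)=-\frac{y(t_{k+1}s)}{A_{k+1}t_{k+1}},\qquad
\rho_k(s)=-\frac{t_{k+1}}{A_{k+1}}\,r(t_{k+1}s).
$$
By \eqref{r} and \eqref{apriori}, $|\rho_k|\le LV\lambda_kt_{k+1}$. In view of \eqref{small}, $q_k$ is a block motion with initial speed $v_{k+1}$. Lemma \ref{L3}(a) and \eqref{apriori} give, for all $k$,
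\begin{equation}\label{focus}
y(t_k)<0,\qquad v_k\ge\frac{\epsilon_k}{8\lambda_k},\qquad
\frac1{A_kt_k}\int_0^{t_k}|w(t)-w(t_k)|\,dt\le C\epsilon_k .
\end{equation}
Apply \eqref{focus} with $k+1$ in place of $k$. We get $q_k(1)>0$, $v_{k+1}\ge\|\rho_k\|_\infty$ and
$$
|q_k(1)-v_{k+1}|\le C\epsilon_{k+1}\le\epsilon_k,
$$
provided $k_0$ is large. Thus every $q_k$ is regular. By \eqref{out}, up to errors $O(\epsilon_{3n})$,
\begin{equation}\label{three}
v_{3n+2}\approx|v_{3n+3}-\omega_n|,\quad
v_{3n+1}\approx|v_{3n+2}-\tfrac12|,\quad
v_{3n}\approx(1-2v_{3n+1})_+ .
\end{equation}
In the last relation we used $1/\lambda_{3n}\le\epsilon_{3n}$. Hence $v_{3n}=F_{\omega_n}(v_{3n+3})+O(\epsilon_{3n})$. Define
$$
\xi_n=\lim_{m\to\infty}F_{\omega_n}\circ\cdots\circ F_{\omega_{m-1}}(v_{3m}).
$$
Consecutive terms differ by at most $C2^{m-n}\epsilon_{3m}$. So the limit is uniform on $\Sigma$ and satisfies \eqref{code}. It involves only $\omega^n$ and the path near $t=0$. Finally, the $v_k$ are continuous on $\Sigma$ by Lemma \ref{L2}, because $y(t_k)<0$.
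\end{proof}

We call $(\xi_n)_{n\ge0}$ the \emph{code} of the solution. The proof shows that each solution touches the stop at most once in each block.

\subsection{The code determines the solution}

\begin{proposition}\label{P2}
For $P$-almost every $\omega$, distinct elements of $S(u_\omega)$ have distinct codes.
\end{proposition}

\begin{proof}
Let $\Gamma=\{0,\pm\frac12,\pm1\}$. Call level $n$ \emph{critical} for a code if
$$
\dist(\xi_{n+1}-\omega_n,\Gamma)\le2^{-n}.
$$

\emph{Step 1. Critical levels are sparse, for all codes simultaneously.} Suppose that the levels $l<n$ are both critical. Since $F_a(a+\Gamma)=\{0,1\}$, we have $|\xi_n-c|\le2^{1-n}$ for some $c\in\{0,1\}$. The point
$$
c'=F_{\omega_{l+1}}\circ\cdots\circ F_{\omega_{n-1}}(c)
$$
then lies within $2^{-l}$ of $\xi_{l+1}$. Therefore $\dist(c'-\omega_l,\Gamma)\le2^{1-l}$.

For given $l,n,c$, this last condition involves only $\omega$. Since $c'$ is independent of $\omega_l$, it has probability at most $20\cdot2^{-l}$. Sum over $c$ and over $l<n\le l^2$, and apply the Borel--Cantelli lemma. For almost every $\omega$ we obtain $l_0\ge2$ such that, for every code,
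\begin{equation}\label{sparse}
l_0\le l<n,\quad l\text{ and }n\text{ critical}\quad\Longrightarrow\quad n>l^2 .
\end{equation}
Fix such an $\omega$.

\emph{Step 2. Estimates for one level.} Let $z,\tilde z\in S(u_\omega)$ have the same code. Put
$$
D_k=\frac1{A_k}\Big(|w(t_k)-\tilde w(t_k)|+\frac1{t_k}\int_0^{t_k}|w-\tilde w|\Big)\le4V .
$$
By \eqref{code} and \eqref{focus},
\begin{equation}\label{D1}
D_{3n}\le C\epsilon_{3n}\le C2^{-9n^2}.
\end{equation}
By \eqref{r},
$$
\int_1^s|\rho_k-\tilde\rho_k|\le Lt_{k+1}\Big(D_{k+1}+\int_1^s|q_k'-\tilde q_k'|\Big),
$$
and $Lt_{k+1}\le1/(2R_k)$. So Lemma \ref{L4} applies to block $k$ with $D=D_{k+1}$. Since $\lambda_kA_{k+1}\le2A_k$, it gives $D_k\le C\sqrt{D_{k+1}}$. Under its additional hypothesis it gives $D_k\le CD_{k+1}/\delta$.

Suppose that level $n$ is not critical. Then the numbers
$$
\xi_{n+1},\qquad|\xi_{n+1}-\omega_n|,\qquad\big||\xi_{n+1}-\omega_n|-\tfrac12\big|
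$$
are at distance more than $2^{-n}$ from $\omega_n$, $\frac12$ and $\frac12$, respectively. By \eqref{code} and \eqref{three}, they approximate the initial speeds of the three blocks within $C\epsilon_{3n}$, for both solutions. As $k_0$ is large, we may take $\delta=2^{-n-1}$ in all three blocks. Thus, with $C\ge1$,
\begin{equation}\label{D2e}
D_{3n}\le C8^nD_{3n+3}^{\alpha_n},\qquad
\alpha_n=\begin{cases}1/8,&n\text{ critical},\\ 1,&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 3. Iteration.} By \eqref{sparse}, there are arbitrarily large $l$ for which $(l,l^2]$ contains no critical level. For such an $l$, put $m=l^2$. If $l$ is large, \eqref{D1} and \eqref{D2e} give
$$
D_{3l+3}\le C^{m+1}2^{3m^2/2}\,2^{-9m^2}\le2^{-l^4}.
$$
Again by \eqref{sparse}, at most $l_0+1+\log_2\log_2l$ of the levels $0,\ldots,l$ are critical. Hence $\alpha_0\cdots\alpha_l\ge8^{-l_0-1}(\log_2l)^{-3}$. Iterating \eqref{D2e} down to level $0$, we get
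$$
D_0\le C^{l+1}\,8^{l(l+1)/2}\,2^{-8^{-l_0-1}l^4/(\log_2l)^3}.
$$
The right-hand side tends to zero as $l\to\infty$. So $D_0=0$ and $w=\tilde w$. Then $y=\tilde y$, and the equation for $x$ gives $x=\tilde x$.
\end{proof}

\section{The limit of the approximations}

\begin{theorem}\label{T1}
Let $e\in[0,1]$, assume {\rm(H)}, and let $\eta>0$. For every sufficiently small $T$, the family $u_\omega$ of Section \ref{S5} can be chosen so that there is a Borel family of probability measures $\Pi_\omega$ on $\mathcal X$ with the following properties.
\begin{enumerate}
\item[\rm(a)] For $P$-almost every $\omega$, the measure $\Pi_\omega$ has no atoms, and its support is the whole of $S(u_\omega)$. This set is connected. Under $\Pi_\omega$, the variable $\xi_0$ is uniform on $[0,1]$. Moreover, $|\xi_0+w(T)/A|\le\eta$ on $\Sigma$.
\item[\rm(b)] For every scheme, every $\varphi\in L_1(P)$ and every bounded continuous function $\psi$ on $\mathcal X$,
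$$
\int\varphi(\omega)\int\psi\,dK_j(u_\omega)\,dP(\omega)\ \longrightarrow\
\int\varphi(\omega)\int\psi\,d\Pi_\omega\,dP(\omega).
$$
\item[\rm(c)] Every scheme has a subsequence $K_{j_l}$, independent of $\omega$, such that for $P$-almost every $\omega$
$$
\frac1m\sum_{l=1}^mK_{j_l}(u_\omega)\ \longrightarrow\ \Pi_\omega .
$$
\item[\rm(d)] For every deterministic scheme and $P$-almost every $\omega$, the set of limit points of $z_j(u_\omega)$ is exactly $S(u_\omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $k_0$ so large that $C\epsilon_0\le\eta$ in \eqref{code}. This gives the last assertion of (a).

Let $K_j$ be any scheme, and put $Q_j(d\omega,dz)=P(d\omega)K_j(u_\omega)(dz)$. By consistency and dominated convergence, the distance to the compact set $\Sigma$ tends to zero in $Q_j$-probability. Hence the sequence $Q_j$ is relatively compact. Each limit point $Q$ is carried by $\Sigma$ and has first marginal $P$. We show that $Q$ is uniquely determined.

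Fix $n$ and put $t=t_{3n}/2$. By causality and \eqref{past}, for large $j$ the pair $(\omega^n,z|_{[0,t]})$ is independent of $(\omega_0,\ldots,\omega_{n-1})$ under $Q_j$. Independence passes to weak limits. By Proposition \ref{P1}, under $Q$,
\begin{equation}\label{ind}
\xi_n\ \text{ is independent of }\ (\omega_0,\ldots,\omega_{n-1}).
\end{equation}
For $a,c\in[0,1]$ we have
\begin{equation}\label{tent}
F_a(c)=2\dist(c-a,\mathbb Z).
\end{equation}
So $F_a(c)$ is uniform on $[0,1]$ if one of $a,c$ is fixed and the other is uniform.

We use this fact twice. First, $\omega_n$ is uniform and independent of $\xi_{n+1}$, so $\xi_n=F_{\omega_n}(\xi_{n+1})$ is uniform for every $n$. Second, for $m>n$,
$$
\xi_n=F_{\omega_n}\circ\cdots\circ F_{\omega_{m-1}}(\xi_m).
$$
By \eqref{ind} applied to $\xi_m$, the conditional law of $\xi_n$ given $(\omega_0,\ldots,\omega_{m-1})$ is uniform. As $m$ is arbitrary, $\xi_n$ is independent of the whole sequence $\omega$.

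Write $Q(d\omega,dz)=P(d\omega)\Pi_\omega(dz)$. For almost every $\omega$, the measure $\Pi_\omega$ is carried by $S(u_\omega)$, every $\xi_n$ is uniform under it, and Proposition \ref{P2} applies. Fix such an $\omega$. The code is a continuous injection of the compact set $S(u_\omega)$, hence a homeomorphism onto its image. Also, $\xi_0,\ldots,\xi_{n-1}$ are continuous functions of $\xi_n$. Therefore the sets
$$
\{z\in S(u_\omega):\xi_n\in O\},\qquad n\ge0,\quad O\text{ open in }[0,1],
$$
form a base of the topology of $S(u_\omega)$, closed under finite intersections. The measure of such a set is the Lebesgue measure of $O$. This determines $\Pi_\omega$ and shows that it has full support. It has no atoms because $\xi_0$ is uniform.

Each $\xi_n$ is continuous and uniformly distributed, so it maps $S(u_\omega)$ onto $[0,1]$. By compactness, every sequence with $c_n=F_{\omega_n}(c_{n+1})$ is a code. Thus $S(u_\omega)$ is homeomorphic to an inverse limit of compact intervals, and is connected. This proves (a).

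We have shown that $Q$ depends neither on the subsequence nor on the scheme. Hence $Q_j\to Q$. This is (b) for continuous $\varphi$, and the general case follows by density.

For (c) we use the Banach--Saks argument. Let $\psi_1,\psi_2,\ldots$ be bounded continuous functions which determine weak convergence on $\mathcal X$. Put
$$
Y_j^i(\omega)=\int\psi_i\,dK_j(u_\omega)-\int\psi_i\,d\Pi_\omega .
$$
For fixed $i$ these functions are uniformly bounded, and by (b) they tend to zero weakly in $L_2(P)$. Choose $j_1<j_2<\cdots$ so that
$$
\Big|\int Y^i_{j_l}Y^i_{j_{l'}}\,dP\Big|\le2^{-l},\qquad l'<l,\quad i\le l .
$$
For each $i$, the mean square of $m^{-1}\sum_{l\le m}Y^i_{j_l}$ is then at most a constant times $1/m$. So these averages tend to zero almost surely as $m$ runs through the squares. By boundedness they do so along all integers. This proves (c).

Finally, let the scheme be deterministic. An open set which meets $S(u_\omega)$ has positive $\Pi_\omega$-measure. By (c), it contains $z_j(u_\omega)$ for infinitely many $j$. Together with consistency, this proves (d).
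\end{proof}

\begin{corollary}\label{C1}
In the setting of Theorem \ref{T1}, let $e=0$ and let $\gamma_j\to\infty$ be any sequence. For $P$-almost every $\omega$, every MSMM solution for the control $u_\omega$ is a backlash solution.
\end{corollary}

This does not contradict the observation of \cite{PFS} recalled in the introduction, where the sequence is chosen after the control. It shows that, for these controls, such a choice can make any prescribed solution the only backlash solution. For the same reason, the exceptional null set in (d) must depend on the scheme.

\section{The case when the approximation is random}\label{S7}

In view of Theorem \ref{T1}, one might hope that a scheme with vanishing noise assigns to each smooth control a definite probability distribution of motions. This fails too. We now use the whole parameter space $\Omega$.

\begin{theorem}\label{T2}
In the setting of Theorem \ref{T1}, let $K_j$ be any scheme. There is a residual set of $\omega\in\Omega$ with the following property. For every $c\in[0,1]$, some subsequence of $K_j(u_\omega)$ converges to a measure under which $\xi_0=c$ almost surely. In particular, $K_j(u_\omega)$ does not converge for these $\omega$.
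\end{theorem}

\begin{proof}
By consistency, the sequence $K_j(u_\omega)$ is relatively compact. Its limit points form a nonempty compact set of measures on $S(u_\omega)$. Let $\mathcal M_m(\omega)$ be the set of laws of $\xi_m$ under these measures.

This set depends only on $\omega^m$. Indeed, let $\tilde\omega^m=\omega^m$ and let $K_j(u_\omega)$ converge along a subsequence. Along a further subsequence, $K_j(u_{\tilde\omega})$ converges as well. By causality and \eqref{past}, the two limits give the same law to $z|_{[0,t_{3m}/2]}$, and hence to $\xi_m$.

For $c\in[0,1]$ put
$$
\Phi_c(\omega)=\min_{\pi\in\mathcal M_0(\omega)}\int|v-c|\,d\pi(v).
$$
This is a Borel function of $\omega$. It equals $\liminf_j\int\psi(\omega,z)\,K_j(u_\omega)(dz)$, where $\psi$ is a bounded continuous extension of $|\xi_0-c|$ from $\Sigma$. By \eqref{code}, for $a\in I^m$,
\begin{equation}\label{Phi}
\Phi_c(a,\omega^m)=\min_{\pi\in\mathcal M_m(\omega)}\int|F_{a_0}\circ\cdots\circ F_{a_{m-1}}(v)-c|\,d\pi(v).
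\end{equation}
For a fixed tail $\omega^m$, this is continuous in $a$.

\emph{Claim.} Let $a_0,\ldots,a_{n-1}\in I$, $l\ge1$ and $m=n+l+2$. For every tail $\omega^m$ there are $a_n,\ldots,a_{m-1}\in I$ with $\Phi_c(a,\omega^m)\le2^{-l}$.

To prove the claim, take $\pi\in\mathcal M_m(\omega)$. By \eqref{tent} and Fubini's theorem, there is $a_{m-1}\in[0,1]$ such that
$$
\pi\{v:F_{a_{m-1}}(v)>1-2^{-l}\}\le2^{-l}.
$$
Put $a_{n+1}=\cdots=a_{m-2}=3/2$. On $[0,1]$ we have $F_{3/2}(v)=(2v-1)_+$, so the composition of these $l$ maps sends $[0,1-2^{-l}]$ to $0$. Every $F_a$, $a\in I$, maps $[0,1]$ onto itself. Hence there is $c'\in[0,1]$ with $F_{a_0}\circ\cdots\circ F_{a_{n-1}}(c')=c$. Put $a_n=c'/2$, so that $F_{a_n}(0)=c'$. The integrand in \eqref{Phi} now vanishes outside a set of $\pi$-measure at most $2^{-l}$. The claim follows.

We use two standard facts \cite[Section 8]{Kec}. A non-meagre Borel subset of a Polish space is residual in some nonempty open set. A residual subset of a product of two Polish spaces has residual sections for a residual set of values of the second variable (the Kuratowski--Ulam theorem).

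Suppose that $\{\Phi_c>2^{1-l}\}$ is not meagre. Then it is residual in a set $\{(\omega_0,\ldots,\omega_{n-1})\in O\}$, where $O\subset I^n$ is open and nonempty. Put $m=n+l+2$. There is a tail $\omega^m$ such that $\Phi_c(a,\omega^m)>2^{1-l}$ for a dense set of $a\in O\times I^{m-n}$. By continuity, $\Phi_c(a,\omega^m)\ge2^{1-l}$ for all $a\in O\times I^{m-n}$. This contradicts the claim.

Consequently, on a residual set, $\Phi_c=0$ for all rational $c\in[0,1]$. Since $\Phi_c$ is Lipschitz in $c$, the same holds there for all $c\in[0,1]$.
\end{proof}

\begin{corollary}\label{C2}
Let $e\in[0,1]$, assume {\rm(H)}, and let $T$ be sufficiently small. There is no Borel map $Z:\mathcal U\to\mathcal X$ with $Z(u)\in S(u)$ such that, for every $t$, $Z(u)|_{[0,t]}$ depends only on $u|_{[0,t]}$. Nor is there such a map with values in the probability measures on $S(u)$.
\end{corollary}

\begin{proof}
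Repeating such a map for every $j$ would give a scheme which converges for every control.
\end{proof}

Causality is essential here. The map $S$ is upper semicontinuous with nonempty compact values, so it has Borel selections. Corollary \ref{C2} says that each of them uses future values of the control.

\section{Examples}

\subsection{Example 1}

Consider the point mass of Example \ref{E1} with $e=0$. Here $u_\omega=G_\omega$. The lack of selection is visible in the value of a time-optimal problem. Let the control set be
$$
U(t)=\{u_\omega(t)\}\quad(t\le T),\qquad U(t)=[-A,A]\quad(t>T),
$$
and minimize the time $\theta\ge T$ at which $w(\theta)=0$. In words, the body is first shaken by a known smooth force, and must then be stopped as soon as possible.

Let $\theta_j$ be the optimal time for the penalized system \eqref{pen}. By Lemma \ref{L2} and Proposition \ref{P1}, $w_j(T)<0$ for large $j$. The penalty is inactive while $w<0$, so
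$$
\theta_j=T-w_j(T)/A .
$$
Fix any sequence $\gamma_j\to\infty$. By Theorem \ref{T1} and Lemma \ref{L2}, for almost every $\omega$ the limit points of $\theta_j$ form the image of the connected set $S(u_\omega)$ under the continuous function $T+v_0$. They therefore fill an interval containing
$$
[\,T+\eta,\ T+1-\eta\,].
$$
The optimal time over all MSMM solutions is the left end of that interval, and is at most $T+\eta$. Since $T$ and $\eta$ may be arbitrarily small, the ratio $\limsup\theta_j/\liminf\theta_j$ can be made arbitrarily large.

\subsection{Example 2}

Let the piston and the cylinder of Example \ref{E2} start at rest, in contact, with the spring unstretched. Then (H) holds with $u_0=0$, and the controls $u_\omega$ tend to zero in $C^\infty$ as $A\to0$, uniformly in $\omega$. So Theorems \ref{T1} and \ref{T2} apply inside every $C^\infty$ neighborhood of the zero control. Although this system is linear between shocks, no scheme converges on any such neighborhood, whatever the restitution coefficient.

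\begin{thebibliography}{99}

\bibitem{Bal} P. Ballard, The dynamics of discrete mechanical systems with perfect unilateral constraints, \emph{Arch. Ration. Mech. Anal.} 154 (2000), 199--274.

\bibitem{Ber} J. Bertoin, A second order SDE for the Langevin process reflected at a completely inelastic boundary, \emph{J. Eur. Math. Soc.} 10 (2008), 625--639.

\bibitem{Bre} A. Bressan, Incompatibilit\`a dei teoremi di esistenza e di unicit\`a del moto per un tipo molto comune e regolare di sistemi meccanici, \emph{Ann. Scuola Norm. Sup. Pisa} 14 (1960), 333--348.

\bibitem{CCS20} G. Ciampa, G. Crippa, S. Spirito, Smooth approximation is not a selection principle for the transport equation with rough vector field, \emph{Calc. Var. Partial Differential Equations} 59 (2020).

\bibitem{CCS23} M. Colombo, G. Crippa, M. Sorella, Anomalous dissipation and lack of selection in the Obukhov--Corrsin theory of scalar turbulence, \emph{Ann. PDE} 9 (2023).

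\bibitem{DG} C. De Lellis, V. Giri, Smoothing does not give a selection principle for transport equations with bounded autonomous fields, \emph{Ann. Math. Qu\'ebec} 46 (2022).

\bibitem{PFS} M. d. R. de Pinho, M. M. A. Ferreira, G. Smirnov, Towards optimal control of systems with backlash, arXiv:2401.08311.

\bibitem{DMR} T. D. Drivas, A. A. Mailybaev, A. Raibekas, Statistical determinism in non-Lipschitz dynamical systems, arXiv:2004.03075.

\bibitem{GGS} L. Galeati, F. Giovagnini, M. Sorella, Non-selection of Lagrangian trajectories in the zero-noise limit for a class of stochastic regularizations, arXiv:2606.07096.

\bibitem{Kec} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{MR} A. A. Mailybaev, A. Raibekas, Spontaneously stochastic Arnold's cat, arXiv:2111.03666.

\bibitem{MM} M. D. P. Monteiro Marques, \emph{Differential Inclusions in Nonsmooth Mechanical Problems: Shocks and Dry Friction}, Birkh\"auser, 1993.

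\bibitem{Mor} J. J. Moreau, Liaisons unilat\'erales sans frottement et chocs in\'elastiques, \emph{C. R. Acad. Sci. Paris S\'er. II} 296 (1983), 1473--1476.

\bibitem{PS93} L. Paoli, M. Schatzman, Mouvement \`a un nombre fini de degr\'es de libert\'e avec contraintes unilat\'erales: cas avec perte d'\'energie, \emph{RAIRO Mod\'el. Math. Anal. Num\'er.} 27 (1993), 673--717.

\bibitem{PS02} L. Paoli, M. Schatzman, A numerical scheme for impact problems I, II, \emph{SIAM J. Numer. Anal.} 40 (2002), 702--733 and 734--768.

\bibitem{Sch} M. Schatzman, A class of nonlinear differential equations of second order in time, \emph{Nonlinear Anal.} 2 (1978), 355--373.

\bibitem{Tsi} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, \emph{Theory Probab. Appl.} 20 (1975), 416--418.

\bibitem{Yor} M. Yor, Tsirel'son's equation in discrete time, \emph{Probab. Theory Related Fields} 91 (1992), 135--152.

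\end{thebibliography}

\end{document}
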